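# When Can Loops Be Ignored? Exact Prediction with Plausibility, Ranks, and Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldszmidt's algorithm *Predict* computes plausible values in one forward pass that treats the parents of each node as unrelated. We ask which libraries of conditional tables make such a pass correct on every network assembled from them, whatever the graph and the priors. For propositional variables we give the full answer. There are five maximal classes of tables for *Predict* and two for the pass that computes $\kappa$-ranks, against the one known class for probabilities. For multivalued variables we determine how hard it is to recognize a correct library. The problem is polynomial for probabilities, EXPTIME-complete for *Predict*, and undecidable for ranks, even when no variable has more than five values. All the results rest on one reduction: a library is correct if and only if conditioning on a single root never changes the output of the pass.

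## 1 Introduction

Rankings [13] replace probabilities by their orders of magnitude. Goldszmidt [5] showed that this abstraction supports a fast algorithm, *Predict*, which visits each node of a belief network once and disregards undirected cycles. *Predict* never discards a plausible value, but it may keep an implausible one. For example, let both values of a root be plausible, let $y$ copy the root, and let $z$ negate it. Then *Predict* reports that $y\wedge z$ is plausible. Completeness is proved in [5] for polytrees, for runs in which believed nodes block all backpaths, and for definite quantifications, which have a single plausible world. That paper closes by asking how far loops can be ignored in general.

These conditions concern one network with one choice of priors. In plan evaluation, the application in [5], the same tables are reused over time, while the graph and the priors change with the plan and the initial state. It is therefore natural to ask for a guarantee that depends on the tables alone. *For which libraries of tables is the forward pass correct on every network, and can these libraries be recognized?*

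The closest earlier result is due to Pfeffer [10]. He proved that the marginals of the parents determine that of the child, under every joint distribution of the parents, exactly when the table is *separable*, that is, a mixture of one-parent tables. Our question is different because a table only has to tolerate the dependencies that its own library can create. Dechter and Mateescu [4] relate the zeros found by loopy belief propagation to arc-consistency, and examine tractable constraint classes in that light. For deterministic propositional tables, *Predict* is three-valued circuit simulation, its errors are called hazards, and monotone circuits are known to have none [6]. To our knowledge, neither the classification for plausibility and ranks nor the recognition problem has been studied.

We settle both, with the following outcome.

| The pass computes | Maximal propositional classes | Recognizing a correct library |
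|---|---|---|
| probabilities | one (separable tables) | polynomial time |
| plausible sets (*Predict*) | five | EXPTIME-complete |
| ranks | two | undecidable |

Ranks carry less information than probabilities and more than plausible sets, yet they are the only one of the three for which correctness cannot be decided.

Section 2 fixes the definitions. Section 3 proves the reduction to one root and derives the propositional classifications. Section 4 treats recognition, and Section 5 discusses consequences and limits.

## 2 Calculi, Tables, and Libraries

We use three calculi, each with a sum $\oplus$ and a product $\otimes$:

1. *Probabilities:* the nonnegative reals, with $+$ and $\times$.
2. *Ranks:* the nonnegative rationals and $\infty$, with $\min$ and $+$.
3. *Plausibility:* the ranks $0$ and $\infty$ only.

Rank $\kappa$ stands for a probability of order $\epsilon^\kappa$. The ranks in [5] are integers. We admit rationals because replacing $\epsilon$ by $\epsilon^{1/m}$ multiplies every rank by $m$. This choice matters only for the necessity part of Theorem 2.

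A *distribution* on a finite domain assigns weights whose sum is the unit of $\otimes$. Thus probabilities add up to one, and the least rank is zero. The distribution concentrated on $s$ is $\delta_s$. A value of rank zero is *plausible*, and it is *believed* if no other value is plausible. We identify a plausibility distribution with its nonempty set of plausible values.

A *table* $T$ has $k\ge1$ *slots*, with domains $D_1,\dots,D_k$, and an output domain. It gives a distribution $T(\cdot|u)$ for each *row* $u\in D_1\times\dots\times D_k$, and it acts on distributions by

$$T(\nu_1,\dots,\nu_k)(c)=\bigoplus_u T(c|u)\otimes\nu_1(u_1)\otimes\dots\otimes\nu_k(u_k).\qquad(1)$$

### 2.1 Networks over a Library

**Definition 1 (Library.)** *A library $L$ is a finite set of tables. A network over $L$ is a directed acyclic graph in which each root has an arbitrary prior, and each other node either copies its only parent or carries a table of $L$ whose slot domains are the domains of its parents.*

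Arbitrary priors account for evidence on roots and for actions, which turn nodes into roots. Copies account for persistence over time. The joint distribution is the product of all priors and tables.

**Definition 2 (Exactness.)** *The forward pass assigns to each root its prior and then applies Eq. 1 in topological order. A library is exact iff the pass returns the true marginal of every node in every network over it.*

Replacing all positive ranks by $\infty$ respects $\min$ and $+$, and turns the forward pass into *Predict*. So *Predict* is complete on all networks over a library of ranks iff the resulting plausibility library is exact.

## 3 Conditioning on One Root

We first remove the true marginals from the problem. Fix a symbol $X$ with some domain $D$. A *term* is $X$, a constant distribution, or an expression $T(t_1,\dots,t_k)$ in which $T\in L$ and the $t_i$ are terms of the appropriate domains. We write $t(\mu)$ for the value of $t$ under Eq. 1 when $X=\mu$.

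**Definition 3 (Linearity.)** *A term $t$ is linear iff $t(\mu)=\bigoplus_{s\in D}\mu(s)\otimes t(\delta_s)$ for every distribution $\mu$.*

By distributivity, a term in which $X$ occurs at most once is linear.

**Theorem 1** *In each of the three calculi, a library is exact iff all its terms are linear.*

*Proof.* Let $L$ be exact. Turn a term $t$ into a network by making each constant a root and each occurrence of $X$ a copy of one further root $r$. If $r$ has prior $\mu$, the pass returns $t(\mu)$ at the last node. This is the true marginal, and a true marginal is linear in the prior of $r$.

For the converse we use induction on the number of nodes that are not roots with a concentrated prior. If there are none, the pass is exact. Otherwise let $y$ be the first such node in topological order. Its parents, if any, have fixed values. We may therefore make $y$ a root, with the corresponding row of its table as prior, without changing the pass or the marginals.

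Call the prior of $y$ $\mu$. The output of the pass at a node $x$ unfolds into $t(\mu)$ for some term $t$. By induction, $t(\delta_s)$ is the true marginal of $x$ when $y$ has prior $\delta_s$. The true marginal under $\mu$ is then $\bigoplus_s\mu(s)\otimes t(\delta_s)$, which equals $t(\mu)$. ∎

The argument conditions on roots in stages, as do cutset conditioning [9] and the procedure *Scomplete* of [5]. One stage suffices here because every stage yields another network over $L$.

### 3.1 Propositional Tables

For the rest of Section 3 the only domain is $\{0,1\}$, and rows are ordered coordinatewise.

Probabilities give nothing new. Put $X$ in two slots of a table and fix the others. Linearity forces the mixed second difference of $T(1|\cdot)$ in those slots to vanish. Hence $T(1|u)=a_0+\sum_i a_iu_i$, which is Pfeffer's condition. It is sufficient by linearity of expectation.

For ranks and plausibility we need some geometry. A *box* is a subcube of $\{0,1\}^k$ or the empty set, and a *square* is a two-dimensional box. We write $[a,b]$ for the smallest box containing $a$ and $b$. A set $F$ is *convex* if it contains $[a,b]$ whenever $a\le b$ are in $F$.

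**Definition 4 (Boxed sets.)** *A set $F$ is upper-boxed iff $\{u\in F:u\ge a\}$ is a box for each $a\in F$. It is lower-boxed iff $\{u\in F:u\le a\}$ is a box for each $a\in F$. It is scattered iff it is both.*

**Lemma 1** *(i) $F$ is upper-boxed iff it is convex and there is no square of which it omits only the top row. The dual holds for lower-boxed sets.*

*(ii) A scattered set is a disjoint union of boxes, its components, and comparable rows of the set lie in the same component.*

*(iii) If $[a,b]\subseteq F$ for all $a,b\in F$, then $F$ is a box.*

*Proof.* (i) Necessity is immediate. Conversely, fix $a\in F$, and let $J$ be the set of coordinates at which $a$ can be raised, one at a time, without leaving $F$. By convexity, a row of $F$ above $a$ differs from $a$ only within $J$. Every row obtained by raising a subset of $J$ is in $F$, by the square condition and induction on the size of the subset.

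(ii) Convexity and (i) show that no square meets $F$ in exactly three rows. Let $K$ be a maximal box in $F$. Suppose that flipping coordinate $i$ of some row of $K$ gives a row of $F\setminus K$. By the square condition the same holds for its neighbors in $K$, and hence for all of $K$. This contradicts maximality. So the maximal boxes are the connected components of $F$, and convexity connects comparable rows.

(iii) Such a set is scattered by (i), and it is connected. ∎

**Definition 5 (Belief sets.)** *The belief sets of a table are $F_c(\lambda)=\{u:T(1-c\,|\,u)>\lambda\}$, for $c\in\{0,1\}$ and $0\le\lambda<\infty$. Thus $F_c=F_c(0)$ consists of the rows in which $c$ is believed. The table is reversing iff there are rows $a\le b$ with $a\in F_1$ and $b\in F_0$.*

Let $\phi$ be the distribution giving rank zero to both values. For rows $a,b$ and a term $\eta$, let $T[a,b;\eta]$ be the term whose $i$-th slot holds $\delta_{a_i}$ if $a_i=b_i$, holds $X$ if $a_i<b_i$, and holds $\eta$ if $a_i>b_i$. When $a\le b$ we omit $\eta$.

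**Lemma 2** *In an exact library of ranks or of plausibility, every belief set is convex. If some table is reversing, every belief set is a box.*

*Proof.* Take $a,b\in F_c(\lambda)$ for a table $T$, and let $f=T(1-c\,|\,\cdot)$. For the first claim assume $a\le b$ and put $t=T[a,b]$. For the second, let $a'\le b'$ witness that $T'$ is reversing, and put $\eta=T'[a',b']$ and $t=T[a,b;\eta]$. Then $\eta(\delta_s)$ believes $1-s$, and $\eta(\phi)=\phi$.

In both cases $t(\phi)(1-c)=m$, where $m$ is the minimum of $f$ on $[a,b]$. Suppose $m\le\lambda$. Under $\delta_0$, the inputs of $T$ give total rank zero to $a$, positive rank to the other rows of $[a,b]$, and infinite rank to the rest. Since $f(a)>m$, we get $t(\delta_0)(1-c)>m$. Likewise $t(\delta_1)(1-c)>m$, which contradicts linearity. Hence $[a,b]\subseteq F_c(\lambda)$, and Lemma 1(iii) finishes the second claim. ∎

### 3.2 Conditions for Exact Ranks

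**Theorem 2** *A propositional library of ranks is exact iff it is contained in one of the following classes.*

- **Box:** *every belief set is a box.*
- **Scattered:** *every belief set is scattered, and no table is reversing.*

*Proof of necessity.* By Lemma 2 we may assume that no table is reversing. Suppose that a belief set $\{f>\lambda\}$ omits only the top row of some square. Label the rows of the square $00,01,10,11$. Put $X$ in its two free slots, fix the other slots, and take $\mu(0)=0$ and $\mu(1)=\tau$ with $0<\tau<f(00)-f(11)$. Linearity requires

$$\min\{f(00),\ \tau+f(01),\ \tau+f(10),\ 2\tau+f(11)\}=\tau+f(11).$$

But all four entries on the left exceed the right side. The bottom row is treated symmetrically, so every belief set is scattered by Lemmas 1 and 2.

*Proof of sufficiency.* We show by induction that every term $t$ is linear. For Scattered we also show

$(\ast)$ $\quad t(\delta_0)(0)=0$ or $t(\delta_1)(1)=0$.

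Both statements hold for $X$ and for constants. Let $t=T(t_1,\dots,t_k)$ and $\nu^s_i=t_i(\delta_s)$. Choose rows $z^0,z^1$ with $\nu_i^s(z_i^s)=0$ for all $i$ and $s$. For Scattered, $(\ast)$ lets us choose $z^0\le z^1$. Since $T$ is not reversing, $T(0|z^0)=0$ or $T(1|z^1)=0$, which gives $(\ast)$ for $t$. In either class, a belief set containing both $z^0$ and $z^1$ has them in one component.

Fix $c$ and let $f=T(1-c\,|\,\cdot)$. For inputs $\nu=(\nu_1,\dots,\nu_k)$ define

$$d_\lambda(\nu)=\min_{u\notin F_c(\lambda)}\sum_i\nu_i(u_i).$$

Then $T(\nu)(1-c)=\min_\lambda(\lambda+d_\lambda(\nu))$, where $\lambda$ ranges over the finite values of $f$.

Let $z$ have total rank zero under $\nu$. If $z\notin F_c(\lambda)$, then $d_\lambda(\nu)=0$. Otherwise let $I$ be the set of coordinates that are fixed in the component of $z$. Every row outside $F_c(\lambda)$ differs from $z$ somewhere in $I$, and flipping any one coordinate of $z$ in $I$ leaves $F_c(\lambda)$. Therefore

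$$d_\lambda(\nu)=\min_{i\in I}\nu_i(1-z_i).\qquad(2)$$

Now fix $\mu$. What follows is symmetric in $s$, so let $\mu(0)=0$ and $\mu(1)=\tau$. By induction the inputs under $\mu$ are $\nu_i=\min(\nu_i^0,\tau+\nu_i^1)$, and $z^0$ has total rank zero under them. It suffices to prove, for each $\lambda$, that

$$d_\lambda(\nu)=\min\{d_\lambda(\nu^0),\ \tau+d_\lambda(\nu^1)\}.$$

If $z^0\notin F_c(\lambda)$, both sides are zero. Otherwise Eq. 2 with $z=z^0$ gives

$$d_\lambda(\nu)=\min\Big\{d_\lambda(\nu^0),\ \tau+\min_{i\in I}\nu^1_i(1-z^0_i)\Big\}.$$

If $z^1\in F_c(\lambda)$, it lies in the component of $z^0$, and the inner minimum is $d_\lambda(\nu^1)$ by Eq. 2. If $z^1\notin F_c(\lambda)$, it differs from $z^0$ somewhere in $I$, and both the inner minimum and $d_\lambda(\nu^1)$ are zero. ∎

Box is the counterpart of separability for ranks. Scattered has no probabilistic counterpart. For example, consider a node that is certainly true when its two parents differ and is a fair coin when they agree. On networks of such nodes the forward pass can return wrong probabilities, but it always returns the right ranks.

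### 3.3 Conditions for Completeness of Predict

**Theorem 3** *A propositional plausibility library is exact iff it is contained in Box, in Scattered, or in one of the following classes.*

- **Monotone:** *each $F_1$ is closed upward and each $F_0$ is closed downward.*
- **Upper:** *each $F_1$ is closed upward and each $F_0$ is upper-boxed.*
- **Lower:** *each $F_0$ is closed downward and each $F_1$ is lower-boxed.*

*None of the five classes can be omitted.*

*Proof of necessity.* If some table is reversing, Lemma 2 gives Box. Assume that none is.

Suppose that $F_0$ is not closed downward in some table $T$. There are then rows $a\le b$ with $b\in F_0$ and $a\notin F_0\cup F_1$. The term $\eta=T[a,b]$ satisfies $\eta(\delta_0)=\eta(\phi)=\phi$ and $\eta(\delta_1)=\delta_0$. Put $X$ and $\eta$ in the free slots of any square of any table. The plausible rows are $00$ and $01$ under $\delta_0$, only $10$ under $\delta_1$, and all four under $\phi$. By linearity, no belief set omits only $11$. So every belief set in the library is upper-boxed.

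Dually, if some $F_1$ is not closed upward, every belief set is lower-boxed. According as neither supposition holds, only the first, only the second, or both, we obtain Monotone, Upper, Lower, or Scattered.

*Proof of sufficiency.* Theorem 2 covers Box and Scattered. For the other classes we use induction on terms. Let $t=T(t_1,\dots,t_k)$ with each $t_i$ linear, and let $B_s$ be the box of rows plausible under $\delta_s$. The rows plausible under $\phi$ form the smallest box $B$ containing $B_0\cup B_1$. We must show that $B_0\cup B_1\subseteq F_c$ implies $B\subseteq F_c$.

Suppose that every $F_1$ is closed upward. The least plausible output of a table is then $1$ iff its bottom plausible row lies in $F_1$. By induction, the least plausible value of any term is no larger under $\delta_0$ than under $\delta_1$. So the bottom row $a$ of $B_0$ lies below all of $B_0\cup B_1$. If $F_c$ is upper-boxed and contains $B_0\cup B_1$, then the box $\{u\in F_c:u\ge a\}$ contains $B$.

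Sets closed upward are upper-boxed, so this settles Upper and the case $c=1$ of Monotone. The dual argument settles Lower and the case $c=0$ of Monotone.

Finally, each of the following libraries lies in just one class:

- negation (Box);
- majority of three (Monotone);
- the table with $F_0=\{01,10,11\}$ and $F_1=\emptyset$ (Upper);
- its dual (Lower);
- the two tables in which one of $F_0,F_1$ is $\{01,10\}$ and the other is empty (Scattered). ∎

## 4 Recognizing Exact Libraries

We return to arbitrary finite domains. The input is a library with all its entries listed, as rationals or $\infty$.

### 4.1 Probabilities

With more than two values, separability is no longer necessary. Consider the table that takes two moves of rock-paper-scissors and names the winning player, breaking ties with a fair coin. Its parents can only be independent or identical, and in the second case the pass correctly returns $1/2$. Yet a separable table equal to $1/2$ on the diagonal has the form $1/2+g(u)-g(v)$, which cannot be cyclic.

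**Theorem 4** *Exactness of a probabilistic library is decidable in polynomial time.*

*Proof.* Extend Eq. 1 multilinearly to real vectors. A *slice* is the matrix obtained from a table by fixing values in all slots but one. Let $A(D,E)$ be the span of the products of slices that lead from domain $D$ to domain $E$, including the identity if $D=E$. We claim that $L$ is exact iff

$$T(\dots,\alpha z,\dots,\beta z,\dots)=0\qquad(3)$$

for every table $T$, slots $i<j$, fixed values in the other slots, domain $D$ of $L$, matrices $\alpha\in A(D,D_i)$ and $\beta\in A(D,D_j)$, and vector $z\in\mathbb R^D$ with sum zero.

If $\alpha$ and $\beta$ are products of slices, then $T(\dots,\alpha X,\dots,\beta X,\dots)$ is a term. Its second derivative in direction $z$ is twice the left side of Eq. 3, and it vanishes if the term is linear. Bilinearity extends this to the spans.

Conversely, assume Eq. 3. We show by induction that each term of domain $E$ is affine on the simplex, with derivative $z\mapsto\alpha z$ for some $\alpha\in A(D,E)$. This holds for $X$ and for constants. Let $t=T(t_1,\dots,t_k)$, where $t_i$ has derivative $\alpha_i$. The second derivative of $t$ in direction $z$ is

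$$2\sum_{i<j}T(\dots,\alpha_iz,\dots,\alpha_jz,\dots),$$

with $t_l(\mu)$ in each remaining slot $l$. It vanishes by Eq. 3 and multilinearity, so $t$ is affine. Its derivative, computed at any one point, is a linear combination of matrices of the form (slice)$\,\cdot\,\alpha_i$, and so belongs to $A(D,E)$. An affine map on the simplex is linear in the sense of Def. 3, which proves the claim.

Bases of the spaces $A(D,E)$ are found as in Tzeng's equivalence test for probabilistic automata [14]. Start from the identity, multiply by slices, and keep each product that enlarges a span. For a given $D$ at most $|D|\sum_E|E|$ products are kept, each with at most that many factors, so their entries have polynomial size. It suffices to check Eq. 3 on these bases, with $z$ ranging over a basis of the zero-sum vectors and its pairwise sums. ∎

The term built from a violation of Eq. 3 contains $X$ just twice, which gives the following.

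**Corollary 1** *A probabilistic library that is not exact already fails on a network of polynomial size with a single undirected cycle.*

### 4.2 Plausibility

A *profile* $\alpha$ maps each $s\in D$ to a nonempty subset of some fixed domain. We put $\alpha(U)=\bigcup_{s\in U}\alpha(s)$. The values of a linear term are determined by its profile $s\mapsto t(\{s\})$. This leads to the procedure in Figure 1.

> PROCEDURE *Certify*
>
> **Input:** A plausibility library $L$.
>
> **Output:** YES iff *Predict* is complete on every network over $L$.
>
> 1. For each domain $D$ of $L$:
>
>    1.1 Let $C$ contain the profile $s\mapsto\{s\}$ and all constant profiles.
>
>    1.2 For each table $T$ and all $\alpha_1,\dots,\alpha_k\in C$ that fit its slots, let $\alpha(s)=T(\alpha_1(s),\dots,\alpha_k(s))$. If $T(\alpha_1(U),\dots,\alpha_k(U))\ne\alpha(U)$ for some nonempty $U\subseteq D$, return NO. Otherwise add $\alpha$ to $C$.
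>
>    1.3 Repeat Step 1.2 until $C$ stops growing.
>
> 2. Return YES.
>
> END *Certify*

Figure 1: *Testing whether Predict is complete for a library.*

**Theorem 5** *Exactness of a plausibility library is EXPTIME-complete, even for tables with at most two slots. It is polynomial when the number of values per variable is bounded.*

*Proof of the upper bounds.* Every member of $C$ is the profile of a linear term, so the answer NO exhibits a nonlinear term. If the answer is YES, induction shows that every term is linear and has its profile in $C$. With at most $v$ values per variable, there are at most $2^{v^2}$ profiles into each domain, and at most $2^{kv^2}$ tuples for a table with $k$ slots. The running time is thus exponential. For fixed $v$ it is polynomial, since a table with $k$ slots of two or more values has at least $2^k$ rows.

*Proof of hardness.* In a deterministic top-down tree automaton, a tree $\sigma(w_1,\dots,w_k)$ with $k\ge1$ is accepted from state $q$ iff each $w_i$ is accepted from a specified state $\mathrm{next}_i(q,\sigma)$. Each leaf symbol is accepted from a specified set of states. Given several such automata, it is EXPTIME-hard to decide whether some finite tree is accepted by all of them from their initial states [12]. We may assume $k\le2$, by replacing wider symbols with chains of binary ones.

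Let $Q$ be the disjoint union of the state sets, together with a state $\bot$ that accepts nothing and receives all undefined transitions. Let $R(w)\subseteq Q$ be the set of states that reject $w$. The domains are $S=\{0,1\}$, $W=Q\times\{0,1\}$ and $O=\{\mathit{ok},\mathit{alarm}\}$. The tables are as follows.

- A leaf symbol $\sigma$ gives a table from $S$ to $W$ with plausible set $R(\sigma)\times\{s\}$ in row $s$.
- A symbol $\sigma$ with $k\ge1$ arguments gives a table from $W^k$ to $W$. In row $((q_1,b_1),\dots,(q_k,b_k))$, the value $(q,b)$ is plausible iff there is an $i$ such that $b=b_i$ and either $q=\bot$ or $\mathrm{next}_i(q,\sigma)=q_i$.
- The table $\mathit{Check}$ leads from $S\times W$ to $O$. The value $\mathit{ok}$ is always plausible. In row $(s,(q,b))$, $\mathit{alarm}$ is plausible iff $b\ne s$ or $q$ is initial.

A tree $w$ yields a term $t_w$, with $X$ in the slot of every leaf table. By induction, $t_w(U)=R(w)\times U$. If all the automata accept $w$, then $\mathit{Check}(X,t_w)$ excludes $\mathit{alarm}$ under $\{0\}$ and under $\{1\}$, but admits it under $\{0,1\}$. So the library is not exact.

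Suppose instead that no tree is accepted by all the automata. Each table other than $\mathit{Check}$ acts as $\bigcup_i g_i(V_i)$ on its inputs $V_i$, where each $g_i$ preserves unions. Hence terms without $\mathit{Check}$ are linear. No slot has domain $O$, so any other term is $t=\mathit{Check}(t_1,t_2)$, where $t_2$ does not contain $\mathit{Check}$ and $t_1$ is a constant or $X$. If $t_1$ is constant, $t$ is linear. If $t_1=X$, it suffices to find an $s$ with $\mathit{alarm}\in t(\{s\})$.

If $t_2$ contains no constant, it is some $t_w$. Then $R(w)$ contains an initial state, and either $s$ will do. If $t_2$ contains a constant, let $b$ be a bit occurring in that constant. Every table above the constant in $t_2$ outputs $(\bot,b)$, so $t_2$ always admits a value with bit $b$. Then $s=1-b$ will do.

The library is therefore exact iff the intersection is empty, and EXPTIME is closed under complement. ∎

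### 4.3 Ranks

A chain of one-parent rank tables behaves as a min-plus automaton, and equivalence of such automata is undecidable [7]. We turn this into a statement about loops with one two-parent table, through which the pass counts a prior twice. The simulation of counters, in which a wrong guess causes a permanent loss, follows the method of Almagor, Boker and Kupferman [1] and of Colcombet (see [2]). Versions with boundedly many states and with few registers appear in [2, 3].

**Theorem 6** *Exactness of a library of ranks is undecidable, even if every variable has at most five values, every table has at most two slots, and all finite entries are integers. This holds whether priors are rational or integral.*

*Proof.* There is a fixed deterministic two-counter machine for which it is undecidable, given $n$, whether the run from state $p_0$ with counters $(n,0)$ reaches the final state $p_f$ [8]. We may assume that it empties both counters before reaching $p_f$. Each transition increments a counter, finds a counter to be zero, or decrements a positive counter.

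The domains are $S=\{0,1\}$, $O=\{\mathit{ok},\mathit{alarm}\}$, and a separate copy $W_p$ of $\{\bot,1,2,3,4\}$ for each state $p$. Every table into a domain $W_p$ gives $\bot$ rank zero in all rows. We describe its output by the vector $r=(r_1,r_2,r_3,r_4)$ of the remaining ranks.

A transition from $p$ to $p'$ on the first counter gives a table from $W_p$ to $W_{p'}$ that acts as follows:

$$\begin{array}{ll}
\text{increment:}& r\mapsto(r_1+4,\ r_2+1,\ r_3+1,\ r_4+2),\\
\text{zero:}& r\mapsto(\min(r_1,r_3)+2,\ r_2+2,\ \min(r_1,r_3)+2,\ r_4+2),\\
\text{decrement:}& r\mapsto(r_1,\ r_2+3,\ \min(r_1,r_3+3),\ r_4+2).
\end{array}$$

The entries of the table are the additive constants shown, with $\infty$ elsewhere. For the second counter, exchange the indices $1$ and $2$.

A table $\mathit{Start}$ from $S$ to $W_{p_0}$ gives $(3n,0,0,n)$ in row $1$ and $(\infty,\infty,\infty,\infty)$ in row $0$. A table $\mathit{Check}$ from $S\times W_{p_f}$ to $O$ always gives $\mathit{ok}$ rank zero. It gives $\mathit{alarm}$ rank $1$ in the rows $(s,i)$ with $i\in\{1,2,3\}$, rank $0$ in row $(1,4)$, and rank $\infty$ elsewhere.

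Let $w$ be a path of transitions from $p_0$ to $p_f$, not necessarily respecting the counters. Apply its tables in turn to $(3n,0,0,n)$, and follow the quantity

$$\Delta=3r_4-r_1-r_2-r_3 .$$

It starts at zero and never decreases. As long as the steps are legal, $\Delta$ stays zero and the counters equal $(r_1-r_3)/3$ and $(r_2-r_3)/3$. The first illegal step makes $\Delta$ positive.

At the end of $w$, the inequality $\min(r_1,r_2,r_3)\ge r_4$ forces $\Delta=0$, so $w$ is a halting run. Conversely, a halting run ends with $\Delta=0$ and empty counters, so all four ranks are equal. Put $g=1+\min(r_1,r_2,r_3)$. Since the ranks are integers, $w$ is a halting run iff $g>r_4$.

The only terms in which $X$ occurs more than once are $t=\mathit{Check}(X,t_w)$, where $t_w$ applies the tables of such a path to $\mathit{Start}(X)$. For these terms $\mathit{ok}$ always has rank zero, while

$$t(\mu)(\mathit{alarm})=\mu(1)+\min\{g,\ \mu(1)+r_4\}.$$

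Linearity requires this to equal $\mu(1)+\min\{g,r_4\}$. If $g\le r_4$, it does so for every $\mu$. If $g>r_4$, it fails for $\mu(0)=0$, $\mu(1)=1$. By Theorem 1, whose proof applies equally to integral ranks, the library is exact iff the machine does not halt. ∎

### 4.4 A Single Domain

Both reductions use distinct domains to restrict the wiring. This can be avoided at the price of more values.

**Theorem 7** *The lower bounds of Theorems 5 and 6 also hold when all variables share one domain. For ranks, the size of this domain can be fixed.*

*Proof.* Let $L$ be either library, and let $D$ be the disjoint union of its domains. Extend each table to $D$, giving the new outputs rank $\infty$ in the old rows and giving every output rank zero in the new rows. Call the result $L'$. Terms of $L$ keep their values in $L'$, so $L$ is exact if $L'$ is.

Conversely, let $L$ be exact, and let $t$ be a term of $L'$ containing $X$ and some table. Call a value *foreign* to a slot if it lies outside the slot's original domain. A table outputs the all-zero distribution as soon as an input has a plausible foreign value, and then so do all the tables above it. Also, every table outputs some plausible value in its original output domain. Hence $t$ is constant if a table feeds a slot of another domain, if a constant has a plausible foreign value, or if $X$ feeds slots of two domains.

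Otherwise $t$ restricts to a term $t^\circ$ of $L$, in which $X$ has some domain $E$. Let $e(\mu)$ be the least rank of $\mu$ outside $E$, and let $e_0$ be the least foreign rank in the constants. If $e(\mu)=0$, then $t(\mu)$ is all-zero. If not, induction on $t$ gives

$$t(\mu)(c)=\min\{e_0,\ e(\mu),\ t^\circ(\mu|_E)(c)\}.$$

Since $t(\delta_s)$ is all-zero for $s\notin E$, linearity of $t^\circ$ gives linearity of $t$. In Theorem 6 only $\mathit{Start}$ depends on $n$, so $D$ is fixed. ∎

## 5 Discussion

**Conditioning and search.** For the five classes of Theorem 3, *Scomplete* is never needed, however many backpaths are unblocked. There is also a consequence for Poole's search [11], for which [5] proposes *Predict* as a lookahead. Instantiating an initial segment of a topological order leaves a network over the same library. The lookahead is therefore exact, and the plausible worlds in which a given node has a given value can be listed without dead ends.

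**Prediction and diagnosis.** The classes make single-variable prediction easy, but they are not in general tractable constraint languages. A three-parent table that believes $1$ in one row, and believes nothing elsewhere, lies in both Box and Scattered. Its value $0$ asserts a clause on the parents. Deciding whether a set of observations is jointly plausible is thus NP-hard for these classes.

**Limits of the results.** Theorem 2 uses fractional priors. If only integral priors are allowed, further libraries become exact, such as Monotone ones whose ranks are all $0$ or $1$. Theorem 6 uses infinite ranks, and we do not know whether five values can be reduced to four or three. Theorem 1 needs arbitrary priors, so libraries with prescribed priors would require another method.

**Summary.** Whether loops can be ignored for a library is settled by conditioning on one root. For propositional variables this gives complete lists, with five classes for *Predict* and two for ranks. For multivalued variables, recognition is polynomial for probabilities, EXPTIME-complete for *Predict*, and undecidable for ranks.

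# References

[1] S. Almagor, U. Boker, and O. Kupferman. What's decidable about weighted automata? *Information and Computation*, 282:104651, 2022.

[2] L. Daviaud, P. Guillon, and G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. In *Proc. of Mathematical Foundations of Computer Science*, 2017. arXiv:1612.02647.

[3] L. Daviaud and A. Ryzhikov. Universality and forall-exactness of cost register automata with few registers. In *Proc. of Mathematical Foundations of Computer Science*, 2023.

[4] R. Dechter and R. Mateescu. A simple insight into iterative belief propagation's success. In *Proc. of the 19th Conf. on Uncertainty in AI*, 2003. arXiv:1212.2463.

[5] M. Goldszmidt. Fast belief update using order-of-magnitude probabilities. In *Proc. of the 11th Conf. on Uncertainty in AI*, 1995.

[6] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, and K. Sreenivasaiah. On the complexity of hazard-free circuits. *Journal of the ACM*, 66(4), 2019. arXiv:1711.01904.

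[7] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation*, 4(3):405–425, 1994.

[8] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[9] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[10] A. Pfeffer. Sufficiency, separability and temporal probabilistic models. In *Proc. of the 17th Conf. on Uncertainty in AI*, 2001. arXiv:1301.2301.

[11] D. Poole. The use of conflicts in searching Bayesian networks. In *Proc. of the 9th Conf. on Uncertainty in AI*, pages 359–367, 1993.

[12] H. Seidl. Haskell overloading is DEXPTIME-complete. *Information Processing Letters*, 52(2):57–60, 1994.

[13] W. Spohn. Ordinal conditional functions: A dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, pages 105–134. Reidel, 1988.

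[14] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21(2):216–227, 1992.
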